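\documentclass[twocolumn,final,twoside,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ro}{r_{\mathsf o}}
\newcommand{\ri}{r_{\mathsf i}}
\newcommand{\Hb}{\mathsf H_{\mathsf b}}
\newcommand{\hw}{w_{\mathsf H}}
\newcommand{\f}{\mathsf f}
\newcommand{\fstar}{\mathsf f^{*}_{\max}}
\newcommand{\dmin}{\bar d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\vecv}{\mathbf v}
\newcommand{\M}{\mathbf M}
\newcommand{\field}{\mathbb F_2}
\newcommand{\region}{\mathscr P}
\newcommand{\inner}{\mathscr I}

\begin{document}

\title{On the Typical Minimum Distance of Binary Fixed-Rate Raptor Codes
with Linear Random Precodes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary fixed-rate Raptor code ensembles with a linear random precode and a
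fixed, finitely supported output degree distribution are considered. A short,
self-contained proof is given of the necessary and sufficient condition, due
to L\'azaro, Paolini, Liva and Bauch, for the typical minimum distance to be
positive. Sufficiency holds because no word has more preimages under a linear
encoder than the zero word. Necessity, including the boundary case, follows by
evaluating one function at one suitably chosen point. The derivative of the
growth rate is not used, and its continuity at zero is obtained as a
by-product.
\end{abstract}

\section{Introduction}\label{sec:intro}

Luby Transform (LT) codes \cite{luby} are fountain codes in which each output
symbol is the sum of a few randomly selected input symbols. A Raptor code
\cite{shokrollahi} places a precode in front of the LT encoder. If the number
of output symbols is fixed in advance, one obtains a linear block code, whose
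behavior under maximum likelihood erasure decoding depends on its low-weight
codewords.

L\'azaro, Paolini, Liva and Bauch \cite{isit} computed the growth rate
$G(\delta)$ of the average number of codewords of normalized weight $\delta$
for binary fixed-rate Raptor codes with a linear random precode. Their main
result \cite[Theorems~1 and~2]{isit} determines the inner and outer rates for
which the typical minimum distance, defined through $G$, is positive. The
function $G$ involves a maximization over the weight of the LT encoder input.
In \cite{isit}, sufficiency rests on exchanging this maximization with the
limit $\delta\to0^+$, and necessity is sketched in terms of the limit of
$G'(\delta)$. The full proof appears in the journal version
\cite[Theorem~3 and Appendix~A]{jsac}; see also \cite{thesis}. There, $G$ is
differentiated through its $\delta$-dependent maximizer, and the behavior of
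this maximizer as $\delta\to0^+$ has to be analyzed, since the two terms of
$G'$ might diverge with opposite signs. The result was later used to bound
erasure decoding thresholds \cite{exponent}.

In this paper we replace the local analysis at $\delta=0$ by the inequalities
\begin{equation}\label{eq:sandwich}
G(0)<G(\delta)\le G(0)+\Hb(\delta),\qquad 0<\delta\le\tfrac12 ,
\end{equation}
where $\Hb$ is the binary entropy function and $G(0)$ is the exponent of the
average kernel size of the LT encoder minus the normalized redundancy of the
precode. They show at once that the typical minimum distance is positive if and
only if $G(0)<0$, which is the condition of \cite{isit}. Each inequality takes
a few lines. We take no derivatives, exchange no limit in $\delta$ with a
maximum, and do not follow a maximizer as $\delta$ varies. The argument covers
all ensembles of \cite{isit}: any finitely supported degree distribution, any
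positive inner rate and any outer rate in $[0,1]$.

The expressions for the weight enumerator and for $G$ are those of
\cite{isit,jsac}, and so is the comparison with sampling with replacement used
to obtain the latter. We derive them again so that nothing is assumed. Working
with $n$-th roots instead of logarithms removes the singularities at the
extreme input weights, which need separate attention in \cite{jsac}. That $G$
increases on $(0,1/2)$ is shown in \cite[Lemma~2]{jsac} by differentiation, so
for the left inequality in \eqref{eq:sandwich} our contribution is the proof.
The right inequality is the classical Gilbert--Varshamov count for random
parity-check codes \cite{gallager}, applied to cosets of a kernel. Average
kernel sizes of sparse random binary matrices are studied in \cite{darling},
and outer codewords annihilated by a sparse inner encoder are counted in
\cite{hsu} in order to control the rate of a concatenation.

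Section~\ref{sec:prelim} describes the ensemble and Section~\ref{sec:spectrum}
computes its distance spectrum. The condition is proved in
Section~\ref{sec:regions}, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix a probability distribution $\Omega=(\Omega_1,\dots,\Omega_{\dmax})$ on the
degrees $1,\dots,\dmax$, an inner rate $\ri>0$ and an outer rate
$\ro\in[0,1]$. The block length $n$ tends to infinity, and $0\le k\le h$ are
integers with $h/n\to\ri$ and $k/h\to\ro$. We take $n$ large enough that
$h\ge\dmax$.

A code of the ensemble is built from two independent random objects. The
\emph{precode} $\mathcal C\subseteq\field^h$ is the null space of a uniformly
distributed $(h-k)\times h$ binary matrix. Hence every nonzero word belongs to
$\mathcal C$ with probability $2^{k-h}$. The \emph{LT encoder} is the map
$\vecv\mapsto\vecv\M$, where $\M$ is an $h\times n$ binary matrix with
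independent columns. Each column is generated by drawing a degree $j$ from
$\Omega$ and placing ones in a uniformly chosen set of $j$ positions. We write
$\ker\M=\{\vecv\in\field^h:\vecv\M=\mathbf 0\}$ and denote the Hamming weight
by $\hw$.

For $w\ge1$, the \emph{average weight enumerator} $A_w$ is the expected number
of $\vecv\in\mathcal C$ with $\hw(\vecv\M)=w$. As in \cite{isit}, the
\emph{growth rate} and the \emph{typical minimum distance} are
\begin{align*}
G(\delta)&:=\lim_{n\to\infty}\frac1n\log A_{\lfloor\delta n\rfloor},
\qquad 0<\delta\le1,\\
\dmin&:=\inf\{\delta>0: G(\delta)>0\}.
\end{align*}
Logarithms are in base $2$, and we set $0^0=1$, $0\log0=0$, $\log0=-\infty$
and $\inf\emptyset=+\infty$. The only estimate we quote is the standard one
\cite{cover}
\begin{equation}\label{eq:binom}
\frac{2^{m\Hb(t/m)}}{m+1}\le\binom mt\le2^{m\Hb(t/m)},\qquad 0\le t\le m .
\end{equation}

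\section{Distance Spectrum of the Ensemble}\label{sec:spectrum}

\subsection{Average Weight Enumerator}

For $0\le w\le n$ let
\begin{equation}\label{eq:B}
B_w:=2^{k-h}\,\mathbb E\,
\bigl|\{\vecv\in\field^h:\hw(\vecv\M)=w\}\bigr| .
\end{equation}
If $w\ge1$, every word counted in \eqref{eq:B} is nonzero, so $A_w=B_w$ by the
independence of $\mathcal C$ and $\M$. The additional term
$B_0=2^{k-h}\,\mathbb E|\ker\M|$ will be our point of comparison.

If $\vecv$ has weight $l$, the $n$ bits of $\vecv\M$ are independent, and each
equals $1$ with a probability $p_l$ that depends on $\vecv$ only through $l$.
Therefore
\begin{equation}\label{eq:WE}
B_w=2^{k-h}\binom nw\sum_{l=0}^h\binom hl p_l^{\,w}(1-p_l)^{n-w}.
\end{equation}
Had the $j$ positions of a column been drawn with replacement, the output bit
would be a sum modulo $2$ of $j$ independent Bernoulli$(l/h)$ variables. It
would then equal $1$ with probability $\varrho(l/h)$, where
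\[
\varrho(\lambda):=\frac12\sum_{j=1}^{\dmax}\Omega_j
\bigl[1-(1-2\lambda)^j\bigr].
\]
For each $j$, a position is repeated with probability at most $\binom j2/h$,
and conditioning on no repetition gives the actual distribution of the
positions. Hence
\begin{equation}\label{eq:pl}
|p_l-\varrho(l/h)|\le \dmax^2/h,\qquad 0\le l\le h .
\end{equation}
The function $\varrho:[0,1]\to[0,1]$ is continuous and $\varrho(1/2)=1/2$. No
other property of it is needed.

\subsection{Growth Rate}

For $\delta,\lambda\in[0,1]$ define
\[
\f(\delta,\lambda):=\ri\Hb(\lambda)+\delta\log\varrho(\lambda)
+(1-\delta)\log\bigl(1-\varrho(\lambda)\bigr).
\]

\begin{lemma}\label{lem:growth}
For every $\delta\in[0,1]$, the sequence
$\frac1n\log B_{\lfloor\delta n\rfloor}$ has the finite limit
\begin{equation}\label{eq:G}
\Hb(\delta)-\ri(1-\ro)+\max_{0\le\lambda\le1}\f(\delta,\lambda).
\end{equation}
\end{lemma}

\begin{proof}
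Put $w=\lfloor\delta n\rfloor$ and $g_t(x)=x^t(1-x)^{1-t}$. The sum in
\eqref{eq:WE} is within a factor $h+1$ of its largest term. By
\eqref{eq:binom}, $B_w^{1/n}$ is thus the product of
$2^{\Hb(\delta)-\ri(1-\ro)+o(1)}$ and
\begin{equation}\label{eq:max}
\max_{0\le l\le h}2^{\ri\Hb(l/h)}\,g_{w/n}(p_l).
\end{equation}
We have $g_{w/n}(p_l)=g_\delta(\varrho(l/h))+o(1)$ uniformly in $l$, by
\eqref{eq:pl} and uniform continuity. Indeed, $g_t(x)$ is jointly continuous
on $(0,1)\times[0,1]$, while for $\delta\in\{0,1\}$ we have $w/n=\delta$ and
$g_\delta$ is affine. Up to $o(1)$, \eqref{eq:max} is therefore the maximum of
the continuous function
$2^{\ri\Hb(\lambda)}g_\delta(\varrho(\lambda))=2^{\f(\delta,\lambda)}$ over a
grid of mesh $1/h$. It converges to the maximum over $[0,1]$, which is
positive because $\varrho(1/2)=1/2$. Taking logarithms gives \eqref{eq:G}.
\end{proof}

For $\delta>0$, the growth rate $G(\delta)$ thus exists and equals
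\eqref{eq:G}. We \emph{define} $G(0)$ by \eqref{eq:G} as well, so that
\begin{equation}\label{eq:G0}
G(0)=\lim_{n\to\infty}\frac1n\log B_0=\fstar(\ri)-\ri(1-\ro),
\end{equation}
where
\[
\fstar(\ri):=\max_{0\le\lambda\le1}
\bigl[\ri\Hb(\lambda)+\log\bigl(1-\varrho(\lambda)\bigr)\bigr].
\]

\section{Rate Regions}\label{sec:regions}

We now prove the two theorems of \cite{isit}. Each corresponds to one of the
inequalities in \eqref{eq:sandwich}.

\begin{mydef}[Rate regions]
For a given $\Omega$, and among the pairs with $\ri>0$ and $0\le\ro\le1$, let
\begin{align*}
\region&:=\{(\ri,\ro):\dmin>0\},\\
\inner&:=\{(\ri,\ro):\ri(1-\ro)>\fstar(\ri)\}.
\end{align*}
\end{mydef}

By \eqref{eq:G0}, a pair lies in $\inner$ exactly when $G(0)<0$.

\begin{theorem}\label{thm:suff}
For every ensemble of Section~\ref{sec:prelim} and every $0<\delta\le1$, we
have $G(\delta)\le G(0)+\Hb(\delta)$. Consequently, $\inner\subseteq\region$.
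\end{theorem}

\begin{proof}
The preimage of a word under $\vecv\mapsto\vecv\M$ is either empty or a coset
of $\ker\M$. Since there are $\binom nw$ words of weight $w$, \eqref{eq:B}
gives
\begin{equation}\label{eq:coset}
B_w\le\binom nw B_0\le 2^{n\Hb(w/n)}B_0 .
\end{equation}
The inequality follows by applying $\frac1n\log$ and letting $n\to\infty$. If
$G(0)<0$, it shows that $G(\delta)<0$ for all sufficiently small $\delta>0$,
so $\dmin>0$.
\end{proof}

\begin{theorem}\label{thm:nec}
For every ensemble of Section~\ref{sec:prelim} and every $0<\delta\le1/2$, we
have $G(\delta)>G(0)$. Consequently, $\region=\inner$.
\end{theorem}

\begin{proof}
Let $\lambda_0$ be any maximizer of $\f(0,\cdot)$ and put
$\varrho_0=\varrho(\lambda_0)$. The maximum is finite, so $\varrho_0<1$. By
\eqref{eq:G}, it is enough to find one $\lambda$ with
$\Hb(\delta)+\f(\delta,\lambda)>\f(0,\lambda_0)$.

If $\varrho_0\ge\delta$, take $\lambda=\lambda_0$. Then
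\begin{align*}
\Hb(\delta)+\f(\delta,\lambda_0)-\f(0,\lambda_0)
&=\Hb(\delta)+\delta\log\frac{\varrho_0}{1-\varrho_0}\\
&\ge\Hb(\delta)+\delta\log\delta>0 .
\end{align*}

If $\varrho_0<\delta$, then $\varrho(\lambda_0)<\delta\le\varrho(1/2)$, so
some $\lambda\neq\lambda_0$ in the closed interval with endpoints $\lambda_0$
and $1/2$ has $\varrho(\lambda)=\delta$. This point is strictly closer to
$1/2$ than $\lambda_0$ is, and thus
\[
\Hb(\delta)+\f(\delta,\lambda)=\ri\Hb(\lambda)
>\ri\Hb(\lambda_0)\ge\f(0,\lambda_0).
\]

This proves the inequality. For a pair outside $\inner$ we have $G(0)\ge0$,
hence $G>0$ on $(0,1/2]$ and $\dmin=0$. With Theorem~\ref{thm:suff}, this
gives $\region=\inner$.
\end{proof}

The proof of the condition is now complete. We add three remarks.

First, \eqref{eq:sandwich} implies $G(\delta)\to G(0)$ as $\delta\to0^+$. This
is the right-continuity on which the argument of \cite{isit} is based.

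Second, Theorem~\ref{thm:suff} is quantitative. For $(\ri,\ro)\in\region$ it
gives
\[
\dmin\ge\delta_0:=\Hb^{-1}\bigl(\ri(1-\ro)-\fstar(\ri)\bigr),
\]
where $\Hb^{-1}$ takes values in $[0,1/2]$. The argument of $\Hb^{-1}$ is at
most $1-\ri\ro\le1$, because the choice $\lambda=1/2$ shows that
$\fstar(\ri)\ge\ri-1$.

Third, \eqref{eq:coset} holds at every length and every weight, so it also
covers sublinear weights and weight zero. Let $(\ri,\ro)\in\region$ and
$0<\delta<\delta_0$. By the union bound, the probability that some nonzero
$\vecv\in\mathcal C$ has $\hw(\vecv\M)\le\delta n$ is at most
\[
\sum_{0\le w\le\delta n}B_w\le(n+1)\,2^{n\Hb(\delta)}B_0
=2^{-n[\Hb(\delta_0)-\Hb(\delta)+o(1)]}.
\]
Except with exponentially small probability, the LT encoder is therefore
injective on $\mathcal C$ and the code has minimum distance above $\delta n$.
Results of this kind are in \cite[Theorems~4 and~5]{jsac}, where the distance
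statement is given for the whole range $\delta<\dmin$. Outside $\region$, the
conclusion $\dmin=0$ refers to the average spectrum, as it does in
\cite{isit}.

\section{Conclusions}\label{sec:conclusions}

We have given a short proof that a binary fixed-rate Raptor code ensemble with
a linear random precode and a finitely supported degree distribution has a
positive typical minimum distance if and only if $\ri(1-\ro)>\fstar(\ri)$.
Beyond the computation of the growth rate, the proof uses only the linearity
of the LT encoder and the intermediate value theorem, and the boundary of the
region needs no separate treatment. It also explains the condition. By
\eqref{eq:G0}, $\fstar(\ri)$ is the exponent of $\mathbb E|\ker\M|$, and the
number of parity checks of the precode per output symbol has to exceed this
exponent.

\end{document}
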